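\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\def\bR{\mathbb R}\def\bZ{\mathbb Z}\def\bT{\mathbb T}\def\ii{\mathrm i}
\def\cH{\mathcal H}\def\cS{\mathcal S}\def\cX{\mathcal X}
\def\cE{\mathcal E}\def\cG{\mathcal G}\def\cP{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{The Distance from Kernel Spaces to the Karhunen--Lo\`eve Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling points in a reproducing kernel Hilbert space can be selected by bringing the span of $n$ kernel functions close to the $n$-dimensional Karhunen--Lo\`eve subspace. We ask how close the two spaces can be. For a kernel of Mat\'ern type of order $s$ on $\bR^d$, and any measure with a positive continuous density on some ball, the least distance tends to one when $d\ge2$. When $d=1$, its lower limit is at least $\sqrt{1-1/C_s}$, where $C_s=2\sum_{l\ge0}(2l+1)^{-2s}$. This constant is exact on the circle, where equally spaced points are the only minimizers. It is also exact for the exponential kernel on an interval, where the limit is $\sqrt{1-4/\pi^2}$. In that case, points minimizing the distance are nevertheless asymptotically optimal for the reconstruction error.

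\smallskip
\noindent{\bf Keywords:} sampling points, principal angles, Mat\'ern kernels, aliasing, the Karhunen--Lo\`eve transform
\end{abstract}

\section{Introduction}

Before a function can be stored or transmitted, it has to be replaced by finitely many numbers. One may record its values at $n$ points, or its first $n$ Karhunen--Lo\`eve coefficients. The coefficients are optimal in the mean square, but the values are often all that an instrument offers. In a reproducing kernel Hilbert space, both procedures are orthogonal projections. The first projects onto the kernel space of the points, and the second onto the leading eigenspace of an integral operator. Wang and Zhang \cite{WZ} proposed to choose the points by minimizing the distance between these two spaces. They expressed the distance through a matrix eigenvalue and bounded the excess reconstruction error by a multiple of it.

The two spaces have been compared several times since. Santin and Schaback \cite{SS} studied the approximation of eigenfunctions from kernel spaces that become dense. Belhadji, Bardenet and Chainais \cite{BBC} computed the expected product of the squared secants of the principal angles for determinantal points. Their formula implies that the distance can be made to tend to zero when the ratio of consecutive eigenvalues does. Recently, Schreiber \cite{Sc} considered the Hilbert--Schmidt distance between the two projections. On the circle, she showed that equally spaced points are critical for it and minimize an upper bound, and she observed numerically that optimization converges to them.

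This note takes up a question that these works leave aside: how small can the distance of \cite{WZ} be made for a kernel of finite smoothness? It turns out not to be small, however many points are used. For the exponential kernel $e^{-|x-y|}$ and Lebesgue measure on a cube in $\bR^d$, we prove that the least distance converges to $\sqrt{1-4/\pi^2}=0.771\ldots$ if $d=1$, and to its largest possible value $1$ if $d\ge2$. The second statement holds for every Mat\'ern kernel. On the line we obtain an explicit lower bound for every order of smoothness, and we show that it is the exact limit for the periodic problem.

The obstruction in several variables is related to the theorem of Wan \cite{Wan} and Ortega-Cerd\`a \cite{OC} that a ball has no Riesz basis of exponentials, which Huang \cite{Hu} has made quantitative. Those results concern band-limited functions and assume Riesz or frame bounds. Neither is given here, so we supply a direct argument. It borrows the moving balls of \cite{Wan}, together with the Hilbert matrix weights that H{\o}yer, Neerbek and Shi \cite{HNS} used for quantum ordered search.

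The question is made precise in Section 2. Section 3 contains an aliasing inequality and the solution of the periodic problem. In Section 4 we localize the eigenspace and derive the lower bounds on $\bR^d$. Section 5 treats the exponential kernel on an interval, where the method of \cite{WZ} is shown to produce asymptotically optimal points. One elementary but lengthy proof is placed in the appendix.

\section{Formulation}

Let $K$ be a continuous, strictly positive definite kernel on $X$, with reproducing kernel Hilbert space $\cH_K$. Let $\mu$ be a finite positive Borel measure on a compact set $\Omega\subseteq X$. The operator $T$ determined by
$$(Tf,g)_{\cH_K}=\int_\Omega f\bar g\,d\mu,\qquad f,g\in\cH_K,$$
is compact and positive. It has infinite rank in all cases considered below. Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be its positive eigenvalues, with orthonormal eigenfunctions $e_j$. For a set $\cX=\{x_1,\dots,x_n\}$ of distinct points, put
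$$\cS_\cX:=\spn\{K(x_j,\cdot):1\le j\le n\},\qquad \cS_T:=\spn\{e_j:1\le j\le n\}.$$
If $\lambda_n=\lambda_{n+1}$, any choice of $\cS_T$ is allowed unless one is specified. Among $n$-dimensional subspaces $V$, the space $\cS_T$ minimizes the reconstruction error
$$\cE(V):=\int_\Omega\dist^2(K(x,\cdot),V)\,d\mu(x).$$

Denote by $P$ and $P_\cX$ the orthogonal projections onto $\cS_T$ and $\cS_\cX$. The principal angles $\theta_1\ge\dots\ge\theta_n$ are the angles in $[0,\pi/2]$ whose cosines are the singular values of $P:\cS_\cX\to\cS_T$. Set
$$\kappa(\cX):=\sec^2\theta_1\in[1,\infty],\qquad \kappa_n:=\inf_{|\cX|=n}\kappa(\cX).$$
Since the two spaces have the same dimension,
$$\dist(\cS_\cX,\cS_T):=\|P_\cX-P\|=\sin\theta_1=\sqrt{1-1/\kappa(\cX)}.$$
By \cite[Lemma 4.2]{WZ}, $\kappa(\cX)$ is the largest eigenvalue of $K[\cX]^T(\mathbf E\mathbf E^*)^{-1}$ whenever $\mathbf E=[e_k(x_j)]$ is nonsingular. Here $K[\cX]$ is the kernel matrix. Thus $\kappa(\cX)$ is the objective function of the subspace algorithm in \cite{WZ}. We shall use two other descriptions of it.

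\begin{lemma}\label{basic}
The number $\kappa(\cX)$ is the least constant such that $\|f\|_{\cH_K}^2\le\kappa(\cX)\|Pf\|_{\cH_K}^2$ for all $f\in\cS_\cX$. Moreover,
$$\dist(\cS_\cX,\cS_T)=\sup\{\|Pf\|_{\cH_K}:\ \|f\|_{\cH_K}=1,\ f=0\mbox{ on }\cX\}.$$
\end{lemma}
\begin{proof}
The first statement is the definition of the least singular value. The functions vanishing on $\cX$ form $\cS_\cX^\perp$, so the supremum is $\|P(I-P_\cX)\|=\|(I-P_\cX)P\|$. This equals $\sin\theta_1$, because $P_\cX:\cS_T\to\cS_\cX$ is the adjoint of $P:\cS_\cX\to\cS_T$.
\end{proof}

We say that a kernel on $X=\bR^d$ is of {\it Mat\'ern type of order} $s>d/2$ if
$$K(x,y)=\frac1{(2\pi)^d}\int_{\bR^d}w(\xi)e^{\ii\xi\cdot(y-x)}d\xi,$$
where $w$ is even, continuous and positive, and $|\xi|^{2s}w(\xi)$ has a finite positive limit as $|\xi|\to\infty$. The measure $\mu$ is {\it admissible} if its restriction to some open ball has a positive continuous density. Nothing is assumed about $\mu$ elsewhere, and the sampling points may lie outside $\Omega$. The constant that governs the case $d=1$ is
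$$C_s:=2\sum_{l=0}^\infty(2l+1)^{-2s}>2.$$

\begin{example}
The Mat\'ern kernels have $w(\xi)=(1+|\xi|^2)^{-s}$ up to scaling, and $e^{-|x-y|}$ is the case $s=(d+1)/2$. For $s=1,2,3$, the constant $C_s$ equals $\pi^2/4$, $\pi^4/48$, $\pi^6/480$. The corresponding distances $\sqrt{1-1/C_s}$ are approximately $0.7712$, $0.7122$, $0.7076$.
\end{example}

By a measure on a finite set $\{x_j\}$ we mean $\nu=\sum c_j\delta_{x_j}$ with complex coefficients. We write
$$K_\nu:=\sum_j c_jK(x_j,\cdot),\qquad \hat\nu(k):=\sum_j c_je^{-\ii k\cdot x_j}.$$

\section{A general aliasing inequality}

If $\nu$ is a measure on $n$ equally spaced points of $\bT=\bR/2\pi\bZ$, then $|\hat\nu|$ has period $n$, so every coefficient reappears at higher frequencies. The next lemma says that, in a weighted sense, no other configuration aliases less. It is the standard bound for point evaluation in a finite-dimensional model space; see \cite{Er} for related estimates for exponential sums.

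\begin{lemma}\label{alias}
Let $\nu$ be a measure on $n$ distinct points of $\bT$, let $b\in\bZ$ and $0<t<1$. For either sign,
\begin{equation}\label{aliaseq}
\sum_{p=1}^\infty t^p|\hat\nu(b\pm p)|^2\ge|\hat\nu(b)|^2\sum_{l=1}^\infty t^{ln}.
\end{equation}
Suppose that, for one choice of sign, equality holds, $\hat\nu(b)\ne0$, and $\hat\nu(b\pm p)=0$ for $0<p<n$. Then the points are equally spaced.
\end{lemma}
\begin{proof}
Put $r=\sqrt t$ and $z_j=e^{\mp\ii x_j}$, and consider the Blaschke product
$$\varphi(z)=\prod_{j=1}^n\frac{z-rz_j}{1-r\bar z_jz}=\sum_{p\ge0}\varphi_pz^p.$$
We have $\sum|\varphi_p|^2=1$, $|\varphi_0|^2=t^n$, and
$$\sum_{p\ge0}\varphi_pr^p\hat\nu(b\pm p)=\sum_jc_je^{-\ii bx_j}\varphi(rz_j)=0.$$
Applying the Cauchy--Schwarz inequality to the terms with $p\ge1$ gives
$$t^n|\hat\nu(b)|^2\le(1-t^n)\sum_{p\ge1}t^p|\hat\nu(b\pm p)|^2,$$
which is (\ref{aliaseq}).

Under the additional hypotheses, the two sequences in the Cauchy--Schwarz inequality are nonzero and proportional. Hence $\varphi_p=0$ for $0<p<n$. The Blaschke product $(\varphi-\varphi_0)/(1-\bar\varphi_0\varphi)$ then has degree $n$ and an $n$-fold zero at the origin, so it is a multiple of $z^n$. It takes the same value at all the points $rz_j$. Therefore the numbers $z_j^n$ coincide.
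\end{proof}

For the rest of this section, $X=\Omega=\bT$, the measure $\mu$ is normalized arc length, and
$$K(x,y)=\sum_{k\in\bZ}w_{|k|}e^{\ii k(y-x)}.$$
We assume that the $w_k$ are summable, that $w_0>w_1$, and that they are completely monotone in the sense that
\begin{equation}\label{cm}
w_k=\int_{(0,1)}t^k\,d\alpha(t),\qquad k\ge1,
\end{equation}
for a nonzero positive measure $\alpha$. The sequence $k^{-2s}$ has this form, with $d\alpha=(\log(1/t))^{2s-1}dt/(\Gamma(2s)t)$.

List the integers as $k_1,k_2,\ldots=0,1,-1,2,-2,\ldots$ and take $\cS_T=\spn\{e^{\ii k_jx}:j\le n\}$. This is the only choice when $n$ is odd. Set
$$\gamma_j:=\frac1{w_{|k_j|}}\sum_{l\in\bZ}w_{|k_j+ln|},\qquad1\le j\le n.$$
By (\ref{cm}), $w_k$ is decreasing and convex for $k\ge1$. So $w_{ln+k}+w_{ln-k}$ is nondecreasing in $0\le k\le n/2$ for each $l\ge1$, and it follows that $\gamma_1\le\dots\le\gamma_n$.

\begin{thm}\label{circle}
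For every set $\cX$ of $n$ points of $\bT$,
\begin{equation}\label{major}
\prod_{j=1}^m\sec^2\theta_j\ge\gamma_n\gamma_{n-1}\cdots\gamma_{n-m+1},\qquad1\le m\le n,
\end{equation}
with equality for equally spaced points. In particular $\kappa_n=\gamma_n$, and $\kappa(\cX)=\kappa_n$ only if $\cX$ is equally spaced.
\end{thm}
\begin{proof}
Since $k_1,\dots,k_n$ form an interval of integers, the numbers $y_j=\sqrt{w_{|k_j|}}\,\hat\nu(k_j)$, $j\le n$, are coordinates for the measures on $\cX$. Define the matrix $G$ by
$$y^*Gy=\|K_\nu\|_{\cH_K}^2=\sum_{k\in\bZ}w_{|k|}|\hat\nu(k)|^2.$$
As $\|PK_\nu\|_{\cH_K}=|y|$, the eigenvalues of $G$ are the numbers $\sec^2\theta_j$. For equally spaced points, $G$ is diagonal with entries $\gamma_j$.

We claim that for any $\cX$,
\begin{equation}\label{pivot}
y_1=\dots=y_{j-1}=0\quad\mbox{implies}\quad y^*Gy\ge\gamma_j|y_j|^2.
\end{equation}
Let $b=k_j$, so that $\hat\nu(k)=0$ for $|k|<|b|$. By symmetry we may suppose $b\ge0$. Multiply (\ref{aliaseq}) by $t^{\pm b}$ and integrate against $\alpha$. With the lower sign, the terms $1\le p\le b$ vanish. Hence (\ref{cm}) yields, for both signs,
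$$\sum_{p\ge1}w_{|b\pm p|}|\hat\nu(b\pm p)|^2\ge|\hat\nu(b)|^2\sum_{l\ge1}w_{ln\pm b}.$$
Adding these two inequalities and the term $w_b|\hat\nu(b)|^2$ proves (\ref{pivot}).

Let $G_j$ be the principal submatrix of $G$ with indices $j,\dots,n$, and put $\det G_{n+1}=1$. The ratio $\det G_j/\det G_{j+1}$ is the minimum of $y^*Gy$ subject to $y_1=\dots=y_{j-1}=0$ and $y_j=1$. It is therefore at least $\gamma_j$. By Cauchy interlacing, the left side of (\ref{major}) is at least $\det G_{n-m+1}$, and (\ref{major}) follows.

If $\kappa(\cX)=\gamma_n$, then equality holds in (\ref{pivot}) for $y=(0,\dots,0,1)$. Thus (\ref{aliaseq}) is an equality for $b=k_n$, both signs, and $\alpha$-almost every $t$. Since $k_n$ is an end of the interval $\{k_1,\dots,k_n\}$, the second part of Lemma \ref{alias} applies.
\end{proof}

For $w_k=k^{-2s}$, $k\ge1$, the theorem gives $\kappa_n\to C_s$, with $\kappa_n=C_s$ for even $n$. The number $\sec\theta_1$ is also the norm on $\cH_K$ of interpolation from $\cS_T$ at the points $\cX$. Theorem \ref{circle} is thus a Hilbert space counterpart of the optimality of equally spaced nodes in the uniform norm \cite{BP}. As in the work of Cohn and Kumar \cite{CK} on pair energies, one configuration serves a whole completely monotone class.

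\section{Subspace localization}

We now let $K$ be of Mat\'ern type of order $s$ on $\bR^d$ and let $\mu$ be admissible. The eigenfunctions are no longer explicit. Our plan is to show that, on a small cube, $P$ acts almost like a frequency cutoff. This leads to a problem on the torus.

Write $B_M=\{k\in\bZ^d:|k|\le M\}$. Call a finite number $\kappa$ {\it feasible} if for every $\delta>0$ there are arbitrarily large integers $M$ and finite sets $Y\subset\bT^d$, with $|Y|\ge(1-\delta)|B_M|$, such that
\begin{equation}\label{feas}
\sum_{k\ne0}|k|^{-2s}|\hat\nu(k)|^2\le\kappa\sum_{0<|k|\le M}|k|^{-2s}|\hat\nu(k)|^2
\end{equation}
for every measure $\nu$ on $Y$ with $\hat\nu=0$ on $B_{M/4}$.

\begin{lemma}\label{local}
Every finite $\kappa>\liminf_{n\to\infty}\kappa_n$ is feasible.
\end{lemma}
\begin{proof}
Choose $\kappa'<\kappa$ and a sequence of sets $\cX$ with $n=|\cX|\to\infty$ and $\kappa(\cX)\le\kappa'$. Limits refer to this sequence.

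Principal angles are unchanged by translations, by dilations, and by multiplication of $K$ or $\mu$ by positive constants. We may therefore assume that $|\xi|^{2s}w(\xi)\to1$ and that $\mu$ has a continuous density $\rho$ near $0$ with $\rho(0)=1$. Now dilate all points by $N:=\lambda_n^{-1/(4s)}$, which tends to infinity. Normalize so that $w$ and $\rho$ become $N^{2s}w(N\xi)$ and $\rho(x/N)$. This multiplies the eigenvalues by $N^{2s}$. We keep the old names for the dilated objects, which have the following properties:
\begin{itemize}
\item[(a)] $|\xi|^{2s}w(\xi)\to1$ uniformly for $|\xi|\ge1$, and $C^{-1}(1+|\xi|)^{-2s}\le w(\xi)\le CN^{2s}$;
\item[(b)] on $Q:=(-\pi,\pi)^d$, the density of $\mu$ tends uniformly to $1$;
\item[(c)] the $n$th eigenvalue of $T$ is $N^{-2s}$.
\end{itemize}

Let $W$ be the Fourier multiplier with symbol $\sqrt w$. It is unitary from $L^2(\bR^d)$ onto $\cH_K$. Also $K_\nu=W^2\nu$, and $(W^2u,v)_{\cH_K}=\int u\bar v\,dx$ for $u\in L^2(\bR^d)$.

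Fix $0<\epsilon<1/4$. Let $\cG$ be the space of periodic functions $g=\sum_{|k|\ge\epsilon N}g_ke^{\ii k\cdot x}$ with the norm $\|g\|$ of $L^2(Q)$, and let $D^a$ multiply $g_k$ by $|k|^a$. For a fixed $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$, define the contraction $J=J_\chi:\cG\to\cH_K$ by $Jg=W(\chi g)$. We first show that, uniformly in $g\in\cG$,
\begin{equation}\label{comm}
\|\chi D^{-s}g-Jg\|_{\cH_K}+\|W^2(\chi D^sg)-Jg\|_{\cH_K}=o(1)\|g\|.
\end{equation}
Up to a constant, the two terms are the $L^2(d\xi)$ norms of
$$\sum_kg_k\,\hat\chi(\xi-k)\left[(|k|^{2s}w(\xi))^{\mp1/2}-1\right].$$
If $|\xi-k|^2\le|k|$, the bracket is uniformly $o(1)$ by (a). Otherwise $|\xi-k|^2>|k|\ge\epsilon N$, and (a) bounds the bracket by $C_\epsilon|\xi-k|^{4s}$. Since $\hat\chi$ decays rapidly, in both cases the coefficient of $g_k$ is at most $o(1)(1+|\xi-k|)^{-d-1}$ in modulus. The Schur test gives (\ref{comm}).

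Next we compare the resolvents $R=(I+N^{2s}T)^{-1}$ on $\cH_K$ and $R_0=(I+N^{2s}D^{-2s})^{-1}$ on $\cG$. Let $\|g\|=1$ and $u=\chi D^{-s}R_0g$. Then $N^{2s}u=\chi D^s(g-R_0g)$, so (\ref{comm}) gives, in $\cH_K$,
$$u=JR_0g+o(1),\qquad u+N^{2s}W^2u=Jg+o(1).$$
Hence $v:=RJg-u$ satisfies $(I+N^{2s}T)v=N^{2s}(W^2u-Tu)+o(1)$. Taking the inner product with $v$, we get
$$\|v\|_{\cH_K}^2+N^{2s}\|v\|_{L^2_\mu}^2=N^{2s}\int_Qu\bar v\,(dx-d\mu)+o(1)\|v\|_{\cH_K}.$$
Since $N^s\|u\|_{L^2}\le\epsilon^{-s}$, property (b) bounds the integral term by $o(1)N^s\|v\|_{L^2_\mu}$. It follows that $\|v\|_{\cH_K}=o(1)$, and so $\|RJ-JR_0\|\to0$. By polynomial approximation,
$$\|\psi(R)J-J\psi(R_0)\|\to0\quad\mbox{for every }\psi\in C[0,1].$$

By (c), $\cS_T$ contains the eigenvectors of $R$ with eigenvalue below $1/2$, and is orthogonal to those with eigenvalue above $1/2$. The eigenvalue of $R_0$ at frequency $k$ is $(1+(N/|k|)^{2s})^{-1}$. Choose $\psi$ to vanish on one side of $1/2$, and to equal $1$ on the other side outside a small neighbourhood of $1/2$. We obtain
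\begin{align}
\|(I-P)Jg\|_{\cH_K}&=o(1)\|g\|\quad\mbox{if $g_k=0$ for }|k|>(1-\epsilon)N,\label{low}\\
\|PJg\|_{\cH_K}&=o(1)\|g\|\quad\mbox{if $g_k=0$ for }|k|\le(1+\epsilon)N.\label{high}
\end{align}

We now count points, in the manner of Landau \cite{La}. Fix a cutoff $\chi_0$ as above for which the mean of $1-\chi_0^2$ over $Q$ is at most $\epsilon$. Put $Y=\cX\cap\supp\chi_0$, regarded as a subset of $\bT^d$. Let $\cP\subset\cG$ consist of the polynomials with frequencies $\epsilon N\le|k|\le(1-\epsilon)N$. The form $\int_Q(1-\chi_0^2)|g|^2$ has trace at most $\epsilon\dim\cP$ on $\cP$. Hence $\|\chi_0g\|^2\ge\|g\|^2/2$ on a subspace of dimension at least $(1-2\epsilon)\dim\cP$.

If $|Y|$ is smaller than this number, the subspace contains a unit vector $g$ with $D^{-s}g=0$ on $Y$. Then $u=\chi_0D^{-s}g$ vanishes on all of $\cX$, while (\ref{comm}) and (\ref{low}) give
$$\|u\|_{\cH_K}\ge2^{-1/2}-o(1),\qquad\|(I-P)u\|_{\cH_K}=o(1).$$
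For large $n$ this contradicts $\kappa(\cX)\le\kappa'$, by Lemma \ref{basic}. Thus, with $M=\lceil(1+\epsilon)N\rceil$,
$$\liminf\frac{|Y|}{|B_M|}\ge(1-2\epsilon)\frac{(1-\epsilon)^d-\epsilon^d}{(1+\epsilon)^d},$$
which exceeds $1-\delta$ when $\epsilon$ is small.

It remains to check (\ref{feas}). Take a cutoff $\chi$ equal to $1$ on $\supp\chi_0$, and a measure $\nu$ on $Y$ with $\hat\nu=0$ on $B_{M/4}$. As $2s>d$, the function
$$g=(2\pi)^{-d}\sum_{k\ne0}|k|^{-s}\hat\nu(k)e^{\ii k\cdot x}$$
belongs to $\cG$. By Poisson summation, $\chi D^sg=\nu$. Let $g^M$ be the part of $g$ with frequencies in $B_M$. From (\ref{comm}) and (\ref{high}),
$$\|PK_\nu\|_{\cH_K}\le\|g^M\|+o(1)\|g\|.$$
The reproducing property gives $(K_\nu,\chi D^{-s}g)_{\cH_K}=\|g\|^2$. Together with (\ref{comm}), this shows $\|K_\nu\|_{\cH_K}\ge(1-o(1))\|g\|$. Lemma \ref{basic} now yields $(1-o(1))\|g\|\le\sqrt{\kappa'}\,\|g^M\|$, uniformly in $\nu$. This implies (\ref{feas}) for large $n$.
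\end{proof}

Theorem \ref{circle} cannot be applied to $Y$, because $Y$ may have fewer points than there are frequencies in $B_M$. On the line we overcome this by testing (\ref{feas}) on a space whose dimension is much larger than the deficit.

\begin{lemma}\label{line}
If $d=1$, every feasible $\kappa$ satisfies $\kappa\ge C_s$.
\end{lemma}
\begin{proof}
Take $\delta$ small, and $M$ and $Y$ as in the definition. Set
$$j=\lfloor\delta(2M+1)\rfloor,\quad L=2M+1-j,\quad m=\lfloor\sqrt\delta M\rfloor,\quad b=M+1-j-m.$$
Then $b>M/4$, and after discarding points we may assume $|Y|=L$. Let $V$ be the space of measures on $Y$ with $\hat\nu(k)=0$ for $-M\le k<b$. These are $L-m$ consecutive frequencies, so $\dim V=m$. Define two positive definite forms on $V$ by
$$F_+(\nu)=\sum_{p\ge0}\frac{|\hat\nu(b+p)|^2}{(M+1+p)^{2s}},\qquad F_-(\nu)=\sum_{p\ge0}\frac{|\hat\nu(-M-1-p)|^2}{(M+1+p)^{2s}}.$$
Since $b\le M+1$, inequality (\ref{feas}) implies
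\begin{equation}\label{edge}
F_+(\nu)+F_-(\nu)\le\kappa b^{-2s}\sum_{k=b}^M|\hat\nu(k)|^2.
\end{equation}

Choose a basis $\nu_1,\dots,\nu_m$ of $V$ that is orthonormal for $F_+$ and orthogonal for $F_-$. The conjugate-linear involution $\nu\mapsto e^{\ii(b-M-1)x}\bar\nu$ preserves $V$ and interchanges $F_+$ and $F_-$. So the list of eigenvalues $F_-(\nu_q)$ of $F_-$ relative to $F_+$ is invariant under taking reciprocals. Consequently
$$\sum_{q=1}^m\bigl(F_+(\nu_q)+F_-(\nu_q)\bigr)\ge2m.$$

Now fix $k$ with $b\le k\le M$. Drop from $F_+$ the frequencies below $k$, and apply Lemma \ref{alias} at $k$, using the representation (\ref{cm}) of the power weights. Since $M+1+k-b\le M+m+j$, we get
$$F_+(\nu)\ge\sigma|\hat\nu(k)|^2,\qquad\sigma:=\sum_{l\ge0}(M+m+j+lL)^{-2s}.$$
This bounds the norm of the functional $\nu\mapsto\hat\nu(k)$, so that $\sum_q|\hat\nu_q(k)|^2\le1/\sigma$. There are $m+j$ such values of $k$. Summing (\ref{edge}) over the basis therefore gives
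$$\kappa\ge\frac{2m}{m+j}\sum_{l\ge0}\left(\frac b{M+m+j+lL}\right)^{2s}.$$
As $M\to\infty$ and then $\delta\to0$, the right side tends to $C_s$.
\end{proof}

\begin{lemma}\label{space}
If $d\ge2$, no number is feasible.
\end{lemma}
\begin{proof}
Suppose that $\kappa$ is feasible. Put $C=64^s\kappa$ and fix an integer $q$ with $\log q>14C+1$. Let $\omega_1,\dots,\omega_q$ be distinct unit vectors, in this order on an arc of length $1/8$ of a great circle. The only unit sphere through three of them is centred at the origin. By compactness, there is $0<\eta<1/20$ such that, for each $z$ with $|z|\ge1/2$, at most two indices $i$ satisfy
\begin{equation}\label{exc}
\bigl||\omega_i+z|-1\bigr|\le2\eta.
\end{equation}
Choose $\delta$ with $(1+\sqrt C)^2\delta(20/\eta)^d\le1/4$, and take a corresponding set $Y$ with $M$ large.

For measures on $Y$ with $\hat\nu=0$ on $B_{M/4}$, inequality (\ref{feas}) gives
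\begin{equation}\label{flat}
\|\hat\nu\|_{\ell^2(B_{2M})}^2\le C\|\hat\nu\|_{\ell^2(B_M)}^2.
\end{equation}
Choose lattice points $t_j'$ within $\eta M/10$ of $(1+\eta)M\omega_j$. They lie in $B_{2M}\setminus B_M$. By (\ref{flat}), there are $a_j\in\ell^2(B_M)$ with $\|a_j\|^2\le C$ such that, for all these measures,
\begin{equation}\label{rep}
\hat\nu(t_j')=\sum_{k\in B_M}a_j(k)\hat\nu(k).
\end{equation}

Let $V$ be the space of measures on $Y$ with $\hat\nu=0$ on $B_{M/2}$, and let $A=B_M\setminus B_{M/2}$. By (\ref{feas}), the map $\nu\mapsto\hat\nu|_A$ is injective on $V$. Since $\dim V\ge|Y|-|B_{M/2}|$, its image has codimension at most $\delta|B_M|$ in $\ell^2(A)$. For $t\in A$, decompose the coordinate vector $\mathbf 1_t$ as $\hat\nu_t|_A+r_t$, with $\nu_t\in V$ and $r_t$ orthogonal to the image. Then
$$\|\hat\nu_t\|_{\ell^2(B_{2M})}^2\le C,\qquad\sum_{t\in A}\|r_t\|^2\le\delta|B_M|.$$
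For large $M$, at least $(\eta/20)^d|B_M|$ lattice points lie within $\eta M/10$ of $(1-\eta)M\omega_i$, and all of them belong to $A$. So one of them, say $t_i$, satisfies $(1+\sqrt C)\|r_{t_i}\|\le1/2$.

Fix $i$ and $j$. Since $|t_j'-t_i|\le M/4$, the coefficients of the measure $e^{\ii(t_j'-t_i)\cdot x}\nu_{t_i}$ vanish on $B_{M/4}$. Applying (\ref{rep}) to it gives
$$1-r_{t_i}(t_i)=\sum_{m:\,|t_j'+m|\le M}a_j(t_j'+m)\,\hat\nu_{t_i}(t_i+m).$$
The index $m=0$ does not occur. Hence the terms with $|t_i+m|\le M$ contribute at most $\sqrt C\|r_{t_i}\|$ in modulus. Define
$$u_i(m)=|\hat\nu_{t_i}(t_i+m)|\ \mbox{ if }M<|t_i+m|\le2M,\qquad v_j(m)=|a_j(t_j'+m)|\ \mbox{ if }|t_j'+m|\le M,$$
and let both be zero otherwise. We have shown that, for all $i$ and $j$,
\begin{equation}\label{overlap}
\sum_{m\in\bZ^d}u_i(m)v_j(m)\ge\frac12,\qquad\|u_i\|^2\le C,\qquad\|v_j\|^2\le C.
\end{equation}

Now fix $m$, and put $z=m/M$ and $I=\{i:|\omega_i+z|>1\}$. The condition defining $I$ is linear in $\omega_i$, so it cuts an arc out of the great circle. Therefore $I$ or its complement is an interval of indices. We claim that, for all but at most two indices $i$,
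\begin{equation}\label{sides}
u_i(m)\ne0\ \mbox{implies}\ i\in I,\qquad v_i(m)\ne0\ \mbox{implies}\ i\notin I.
\end{equation}
If $|z|\ge1/2$, this holds for every index not satisfying (\ref{exc}), since $t_i/M$ and $t_i'/M$ are within $2\eta$ of $\omega_i$. If $|z|<1/2$, put $y=\omega_i+z$. For $|e|\le1/10$ we have $y\cdot(\omega_i+e)\ge7/20$, and therefore
$$|y-\eta(\omega_i+e)|<|y|<|y+\eta(\omega_i+e)|.$$
Thus $|t_i+m|<M|y|<|t_i'+m|$, and (\ref{sides}) holds for every $i$.

The matrix $[1/|i-j|]$ with $i\in I$ and $j\notin I$ consists of at most two submatrices of the Hilbert matrix, whose norm is $\pi$. Each exceptional index adds at most one row and one column, each of norm at most $\pi/\sqrt3$. As $2\pi+4\pi/\sqrt3<14$,
$$\sum_{i\ne j}\frac{u_i(m)v_j(m)}{|i-j|}\le14\Bigl(\sum_iu_i(m)^2\Bigr)^{1/2}\Bigl(\sum_jv_j(m)^2\Bigr)^{1/2}.$$
Summing over $m$ and using (\ref{overlap}), we arrive at
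$$q(\log q-1)\le\frac12\sum_{i\ne j}\frac1{|i-j|}\le14qC,$$
contrary to the choice of $q$.
\end{proof}

Lemmas \ref{local}, \ref{line} and \ref{space} together prove the main result.

\begin{thm}\label{main}
Let $K$ be a kernel of Mat\'ern type of order $s$ on $\bR^d$, and let $\mu$ be admissible. If $d=1$, then
$$\liminf_{n\to\infty}\ \inf_{|\cX|=n}\dist(\cS_\cX,\cS_T)\ge\sqrt{1-1/C_s}.$$
If $d\ge2$, then
$$\lim_{n\to\infty}\ \inf_{|\cX|=n}\dist(\cS_\cX,\cS_T)=1.$$
\end{thm}

Theorem 4.3 of \cite{WZ} bounds $\cE(\cS_\cX)-\cE(\cS_T)$ by $2K_\Omega\dist(\cS_\cX,\cS_T)$, where $K_\Omega=\int_\Omega K(x,x)d\mu(x)$. For the kernels above and large $n$, this exceeds the trivial bound $K_\Omega$ for every choice of points. Any justification of the subspace algorithm for these kernels must therefore come from elsewhere. We give one in the next section.

\section{The exponential kernel}

Let $K(x,y)=e^{-|x-y|}$, $X=\Omega=[a,b]$ and $d\mu=\rho\,dx$, where $\rho\in C^2[a,b]$ is positive. Restriction from $\bR$ to $\Omega$ is isometric on the closed span of the functions $K(x,\cdot)$, $x\in\Omega$. This span contains $\cS_\cX$ and $\cS_T$, so Theorem \ref{main} applies with $s=1$.

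Put $Z=\int_a^b\sqrt\rho$ and $y(x)=(\pi/Z)\int_a^x\sqrt\rho$. For points $x_1<\dots<x_n$, let $y_j=y(x_j)$, $y_0=0$ and $y_{n+1}=\pi$. The normalized lengths and the midpoints of the gaps are
$$h_j:=\frac n\pi(y_{j+1}-y_j),\qquad m_j:=\frac{y_j+y_{j+1}}2,\qquad0\le j\le n.$$
Note that $\sum h_j=n$. From here on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,\pi)$, and $\sinc u=\sin(\pi u)/(\pi u)$. Let $S$ be the orthogonal projection onto $\spn\{\sin ky:1\le k<n\}$. Let $U$ be the orthogonal projection onto the span of the indicators of $(y_j,y_{j+1})$, $1\le j<n$.

\begin{lemma}\label{model}
Let $0\ne f\in\cH_K$ and $g(y(x))=\rho(x)^{1/4}f(x)$. If $\|g\|\le H\|g'\|/n$, then
\begin{equation}\label{ratio}
\frac{\|Pf\|_{\cH_K}}{\|f\|_{\cH_K}}=\frac{\|Sg'\|}{\|g'\|}+O(n^{-1/2}).
\end{equation}
If $\max_jh_j\le H$, then
\begin{equation}\label{steps}
\frac1{\kappa(\cX)}=\min_{v=Sv\ne0}\frac{\|Uv\|^2}{\|v\|^2}+O(n^{-1/2}).
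\end{equation}
The implied constants depend only on $H$, $\rho$ and $\Omega$.
\end{lemma}
\begin{proof}
The norm of $\cH_K$ is given by
$$2\|f\|_{\cH_K}^2=\int_a^b(|f'|^2+|f|^2)\,dx+|f(a)|^2+|f(b)|^2.$$
Under the substitution, $\int|f|^2d\mu$ becomes a constant multiple of $\|g\|^2$. After an integration by parts, $\|f\|_{\cH_K}^2$ becomes a constant multiple of
$$A(g)=\int_0^\pi(|g'|^2+V|g|^2)\,dy+\beta_0|g(0)|^2+\beta_1|g(\pi)|^2,$$
with $V$ continuous and real, and $\beta_0,\beta_1\in\bR$. The eigenfunctions of $T$ thus correspond to those of a regular Sturm--Liouville problem with Robin conditions. Its eigenvalues $\tau_0<\tau_1<\cdots$ and normalized eigenfunctions satisfy
$$\sqrt{\tau_k}=k+O(1/k),\qquad\phi_k(y)=\sqrt{2/\pi}\cos ky+O(1/k),$$
uniformly in $y$; see \cite[Chapter 1]{LS}.

The value of $A$ at the function corresponding to $Pf$ is $\sum_{k<n}\tau_k|\langle g,\phi_k\rangle|^2$. Since $k\langle g,\cos ky\rangle=-\langle g',\sin ky\rangle$, the square root of this sum is $\|Sg'\|+O(\sqrt n\|g\|)$. Also, $\sup|g|^2\le\|g\|^2/\pi+2\|g\|\|g'\|$ gives $A(g)=(1+O(1/n))\|g'\|^2$. This proves (\ref{ratio}).

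If $\max_j h_j\le H$, the Poincar\'e inequality on each gap shows that (\ref{ratio}) applies to all $f$ vanishing on $\cX$, with $2H$ in place of $H$. For these $f$, the derivatives $g'$ fill out the kernel of $U$. By Lemma \ref{basic}, $\dist(\cS_\cX,\cS_T)=\|(I-U)S\|+O(n^{-1/2})$, which gives (\ref{steps}).
\end{proof}

The next lemma, proved in the appendix, says that the constant $\pi^2/4$ can be approached in essentially one way.

\begin{lemma}\label{rigid}
If $|\cX_n|=n$ and $\kappa(\cX_n)\to\pi^2/4$, then $\sum_{j=0}^n(h_j-1)^2=o(n)$.
\end{lemma}

\begin{thm}\label{expo}
For the exponential kernel on $[a,b]$ and the measure $\rho\,dx$,
$$\lim_{n\to\infty}\ \inf_{|\cX|=n}\dist(\cS_\cX,\cS_T)=\sqrt{1-4/\pi^2}.$$
Every sequence of $n$-point sets $\cX_n$ whose distances converge to this limit satisfies
$$\cE(\cS_{\cX_n})\sim\inf_{|\cX|=n}\cE(\cS_\cX)\sim\frac{Z^2}{3n}.$$
\end{thm}
\begin{proof}
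Theorem \ref{main} gives $\liminf\kappa_n\ge\pi^2/4$. For the upper bound, note that the mean of $\sin ky$ over the $j$th gap is
\begin{equation}\label{mean}
\sin(km_j)\sinc(kh_j/2n).
\end{equation}
Take $y_j=(j-1/2)\pi/n$, so that $m_j=j\pi/n$ and $h_j=1$ for $1\le j<n$. For $v=\sum_{0<k<n}v_k\sin ky$, the orthogonality of the discrete sine transform yields
$$\|Uv\|^2=\frac\pi2\sum_{0<k<n}|v_k|^2\sinc^2(k/2n)\ge\frac4{\pi^2}\|v\|^2.$$
By (\ref{steps}), $\limsup\kappa_n\le\pi^2/4$.

We turn to the reconstruction error. By the Markov property of the kernel, $\dist^2(K(x,\cdot),\cS_\cX)$ equals
$$\frac{2\sinh(x-x_j)\sinh(x_{j+1}-x)}{\sinh(x_{j+1}-x_j)}\quad\mbox{for }x_j\le x\le x_{j+1},$$
and equals $1-e^{-2u}$ at distance $u$ outside $[x_1,x_n]$. Hence $\cE(\cS_\cX)\to0$ exactly when the largest gap tends to zero. In that case,
$$\cE(\cS_\cX)=(1+o(1))\frac{Z^2}{3n^2}\Bigl(3h_0^2+\sum_{j=1}^{n-1}h_j^2+3h_n^2\Bigr).$$
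By the Cauchy--Schwarz inequality, the bracket is always at least $n^2/(n+1)$. For the sets $\cX_n$, Lemma \ref{rigid} shows that the largest gap tends to zero and that the bracket is $n+o(n)$.
\end{proof}

The asymptotic value of the least error is classical; see Su and Cambanis \cite{SC}. What Theorem \ref{expo} adds is that minimizing the subspace distance attains it. For $s\ne1$ we have proved the constant $C_s$ to be exact only on the circle, and we do not know whether it is also the limit of $\kappa_n$ on an interval.

\section{Appendix: proof of Lemma \ref{rigid}}

By hypothesis, $\dist^2(\cS_{\cX_n},\cS_T)\to1-4/\pi^2=0.594\ldots$. We first exclude long gaps, by applying Lemma \ref{basic} and (\ref{ratio}) to functions supported in them. Call a gap {\it interior} if it lies in $[n^{-1/2},\pi-n^{-1/2}]$, and write $\sum'$ for a sum over the interior gaps. For an interior gap, any sum of $\cos2km_j$ over consecutive $k$ is bounded by $1/\sin m_j=O(\sqrt n)$.

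\begin{description}
\item[Step 1:] {\it $\max_j h_j\le4$ for large $n$.}
Otherwise some gap contains an interval $[c,c+4\pi/n]$. Let $g(y)=1-\cos(n(y-c)/2)$ on this interval and $g=0$ elsewhere. Then $g'\in H_0^1(0,\pi)$, and its sine series gives
$$\|(I-S)g'\|\le\|g''\|/n=\|g'\|/2.$$
The squared distance would be at least $3/4-o(1)$, a contradiction. It follows that the $h_j$ of the gaps that are not interior add up to $O(\sqrt n)$.

\item[Step 2:] {\it There is $h^*<2$ such that $h_j\le h^*$ for all interior gaps and large $n$.}
Put
$$F(u)=\frac{\sin^4u}{u^2},\qquad\Psi(h)=\frac4\pi\int_0^{\pi h/4}F(u)\,du.$$
An integration by parts gives
$$\Psi(2)=\frac4\pi\Bigl(\operatorname{Si}(\pi)-\frac12\operatorname{Si}(2\pi)-\frac2\pi\Bigr)=0.644\ldots,$$
where $\operatorname{Si}(\pi)=1.8519\ldots$ and $\operatorname{Si}(2\pi)=1.4181\ldots$ are values of the sine integral. Choose $1<h^*<2$ with $\Psi(h^*)>0.6$. Suppose that an interior gap has $h_j>h^*$, and take $g(y)=\max\{0,\ell-|y-m_j|\}$ with $\ell=\pi h^*/2n$. Then $\|g'\|^2=2\ell$ and
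$$\langle g',\sin ky\rangle=-\frac4k\cos(km_j)\sin^2(k\ell/2).$$
Therefore
$$\frac{\|Sg'\|^2}{\|g'\|^2}=\frac4\pi\sum_{k=1}^{n-1}(1+\cos2km_j)\,\frac\ell2\,F(k\ell/2).$$
By summation by parts, the cosine terms contribute $O(n^{-1/2})$. The rest is a Riemann sum for $\Psi(h^*)$. The squared distance would exceed $0.6$ for large $n$, again a contradiction.

\item[Step 3:] {\it Most gaps have $h_j$ close to $1$.}
By Step 1, (\ref{steps}) applies. Testing it with $v=\sin ky$ and using (\ref{mean}), we get, uniformly for $1\le k<n$,
$$\frac1n{\sum}'h_j(1-\cos2km_j)\sinc^2(kh_j/2n)\ge\frac4{\pi^2}-o(1).$$
Average over $n-n^{3/4}\le k<n$. In this range $\sinc^2(kh_j/2n)=\sinc^2(h_j/2)+O(n^{-1/4})$, and the average of $\cos2km_j$ is $O(n^{-1/4})$. Thus
$${\sum}'\frac{\sin^2(\pi h_j/2)}{h_j}\ge n-o(n).$$
On the other hand, ${\sum}'(2-h_j)\le n+O(\sqrt n)$. Subtracting gives ${\sum}'\Phi(h_j)\le o(n)$, where
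$$\Phi(h):=2-h-\frac{\sin^2(\pi h/2)}h=\frac{\sin^2(\pi(h-1)/2)-(h-1)^2}h.$$
The quotient $\Phi(h)/(h-1)^2$ is positive on $(0,1)\cup(1,2)$. It tends to $2$ as $h\to0$ and to $\pi^2/4-1$ as $h\to1$, so it has a positive lower bound on $(0,h^*]$. By Step 2, ${\sum}'(h_j-1)^2=o(n)$.
\end{description}

Finally, the Cauchy--Schwarz inequality gives
$${\sum}'h_j^2={\sum}'h_j+{\sum}'h_j(h_j-1)=n+o(n).$$
By Step 1, the other gaps add $O(\sqrt n)$ to this sum. Hence
$$\sum_{j=0}^n(h_j-1)^2=\sum_{j=0}^nh_j^2-n+1=o(n),$$
which proves the lemma.

\end{document}
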